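# A Short Proof That Restarts Help Long-Tailed Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm can sometimes be accelerated by aborting it at a fixed cutoff and starting over. In their study of stochastic local search, Wörz and Lorenz (ESA 2021) showed that this is the case if the runtime is long-tailed. They assume a continuous density and, when the mean is finite, the existence of two limits. Their proof works with quantile functions, hazard rates, and L'Hospital's rule.

We prove the theorem with a geometric series and one pointwise inequality. The regularity assumptions are not needed: for every positive, real-valued, long-tailed runtime, restarting independently at any sufficiently large cutoff strictly lowers the expected runtime.

## 1 Introduction

Two runs of a stochastic local search (SLS) solver on the same formula can differ greatly in length. Wörz and Lorenz [10] examined this variation for solvers that first add randomly chosen implied clauses to their input. Their experiments led them to conjecture that the runtime is long-tailed. Informally, a run that has already lasted very long is then almost certain to outlast any fixed amount of extra time.

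Their main theorem draws the algorithmic consequence: under some regularity assumptions, a long-tailed algorithm can be improved by restarts. This note is about that theorem. It makes no claim about the empirical conjectures.

### 1.1 Our Contributions

**A Proof Without Calculus.** Suppose the mean runtime $\mu$ is finite, since the other case is immediate. If the cutoff is late enough, more than half of the aborted runs would have needed over $2\mu$ further time. An abort therefore saves more than $\mu$ on average, whereas a fresh run costs only $\mu$. Section 3 turns this observation into a proof of a few lines that relies on no cited result.

**No Regularity Assumptions.** The proof applies to every positive, real-valued, long-tailed runtime and to all sufficiently large cutoffs (Theorem 5). In particular, it covers integer-valued runtimes, such as the number of flips of a solver.

### 1.2 Related Work and Differentiation

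The proof in [10] starts from a criterion of Lorenz [5] that expresses the usefulness of restarts through the quantile function. One lemma finds the limit of this expression as the quantile level tends to $1$, using the inverse function theorem and L'Hospital's rule. A second lemma shows that the hazard rate tends to $0$. The theorem then follows by differentiating the expression. The journal version [6, Theorem 28] keeps the same assumptions and approach. We need none of these steps.

Eliazar and Reuveni [2, Section 5] showed, for runtimes with a positive density and finite mean $\mu$, that large cutoffs help if the hazard rate has a limit below $1/\mu$. Applying this to long tails still requires a density, the existence of that limit, and the hazard rate lemma.

Closest to our argument is the criterion of van Moorsel and Wolter [8]: for finite $\mu$, restarts are useful exactly if the mean residual life $\mathrm{E}[X-t \mid X>t]$ exceeds $\mu$ for some $t$. Vidmar [9, Proposition 2.19] derives it without densities, and Koubaa and Mareček [4] use the same comparison for geometric restarts. It is also standard that the mean residual life of a long-tailed variable tends to infinity [3, Chapter 2]. Together, these two facts already imply the finite-mean case of Theorem 5, so we do not regard the added generality as a new discovery.

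Written out, that route derives the criterion from the formula for the restarted mean. It then expresses the residual life as an integral of the tail, bounds this integral over a window of length $y$, and lets first $t$ and then $y$ tend to infinity. Our proof is a shortcut through it. We keep only the formula for the restarted mean, which goes back at least to Luby, Sinclair, and Zuckerman [7], and bound its numerator directly. This removes the criterion, the tail integral, and the double limit. The bound is Markov's inequality for the overshoot $\max(X-t,0)$ at the single level $2\mu$.

## 2 Preliminaries

Throughout, $X$ is a random variable with values in $(0,\infty)$ that describes the runtime of an algorithm on a fixed input. We write $\mu := \mathrm{E}[X] \in (0,\infty]$ for its mean and $S(t) := \Pr[X>t]$ for its survival function. Since $X$ is finite, $S(t)<1$ holds for all sufficiently large $t$.

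**Definition 1** ([3]). The variable $X$ is *long-tailed* if $S(t)>0$ for all $t>0$ and
$$\lim_{t\to\infty}\frac{S(t+y)}{S(t)}=1 \qquad\text{for every } y>0 .$$

**Definition 2** ([5, 7]). *Restarting at cutoff* $t>0$ means performing independent runs, each limited to time $t$, until one of them finishes. With independent copies $X^{(1)},X^{(2)},\dots$ of $X$, the total time spent is
$$X_t := \sum_{k\ge 0} \mathbf{1}_{\{X^{(1)}>t,\,\dots,\,X^{(k)}>t\}}\cdot \min\bigl(X^{(k+1)},t\bigr),$$
where the indicator equals $1$ for $k=0$. Restarts are *useful* if $\mathrm{E}[X_t]<\mathrm{E}[X]$ for some $t>0$.

## 3 Late Restarts Help Under Every Long-Tailed Distribution

We first recall the statement to be proved.

**Theorem 3** (Wörz and Lorenz [10]). *Let $X$ be positive and long-tailed, with continuous density $f$ and hazard rate $r=f/S$. Suppose that $\mathrm{E}[X]=\infty$, or that both $\lim_{t\to\infty} r(t)$ and $\lim_{t\to\infty}t^2f(t)$ exist. Then restarts are useful.*

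Our only preparation is the classical formula for the restarted mean.

**Lemma 4** (cf. [7]). *If $S(t)<1$, then*
$$\mathrm{E}[X_t]=\frac{\mathrm{E}[\min(X,t)]}{1-S(t)}<\infty .$$

*Proof.* By independence, the $k$-th summand in Definition 2 has expectation $S(t)^k\,\mathrm{E}[\min(X,t)]$. The summands are non-negative, so we may add their expectations, which form a geometric series. The result is finite because $\min(X,t)\le t$. ∎

The next theorem contains Theorem 3 as a special case.

**Theorem 5.** *Let $X$ be positive, real-valued, and long-tailed. Then $\mathrm{E}[X_t]<\mathrm{E}[X]$ for all sufficiently large $t$.*

*Proof.* If $\mu=\infty$, the claim follows from Lemma 4. Otherwise, Definition 1 with $y=2\mu$ shows that all sufficiently large $t$ satisfy
$$S(t)<1 \qquad\text{and}\qquad S(t)<2\,S(t+2\mu). \tag{1}$$
The cutoff lengthens no run, and it removes at least $2\mu$ from every run longer than $t+2\mu$. That is,
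$$\min(X,t)\;\le\; X-2\mu\cdot\mathbf{1}_{\{X>t+2\mu\}} .$$
Taking expectations and using (1), we obtain
$$\mathrm{E}[\min(X,t)]\;\le\;\mu-2\mu\,S(t+2\mu)\;<\;\mu\,\bigl(1-S(t)\bigr).$$
By Lemma 4, dividing by $1-S(t)$ gives $\mathrm{E}[X_t]<\mu$. ∎

This completes the proof of Theorem 3.

The long-tail property was used only to obtain (1). Hence, for any positive runtime with finite mean, every cutoff satisfying (1) lowers the expectation. The contrapositive gives a tail bound.

**Corollary 6.** *Let $X$ be positive and real-valued. If restarts are not useful, then $\mu<\infty$ and $S(2k\mu)\le 2^{-k}$ for all integers $k\ge1$. In particular, restarts are useful whenever $X$ is heavy-tailed, in the sense that $\mathrm{E}[e^{\lambda X}]=\infty$ for all $\lambda>0$.*

*Proof.* Suppose that restarts are not useful. Lemma 4 gives $\mu<\infty$, and Markov's inequality gives $S(2\mu)\le 1/2$. For $t\ge 2\mu$, the first condition in (1) therefore holds, so the second must fail. Thus $S(t+2\mu)\le S(t)/2$, and the bound follows by induction. For $\lambda>0$, it yields
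$$\mathrm{E}[e^{\lambda X}]\;\le\;\sum_{k\ge0}e^{2(k+1)\mu\lambda}\,S(2k\mu)\;\le\;\sum_{k\ge0}e^{2(k+1)\mu\lambda}\,2^{-k},$$
which is finite when $e^{2\mu\lambda}<2$. ∎

In view of the criterion in [8], Corollary 6 recovers a classical fact of reliability theory: distributions that are "new better than used in expectation" have exponentially bounded tails. See [1] for background on this class.

## 4 Conclusion

The usefulness of restarts for long-tailed runtimes follows from comparing the survival function at the two points $t$ and $t+2\mu$. No density, quantile function, or hazard rate is involved.

Condition (1) is sufficient for a cutoff to help, but it does not identify the best cutoff. Since it involves only a mean and two tail probabilities, it can be tested on sampled runtimes. It would be interesting to learn how cutoffs selected in this way compare with those obtained from fitted distributions for SLS solvers.
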